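# The Lasting Societal Cost of Unfairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy chosen on static data is usually applied many times to a population that it keeps changing. Valdrighi, Valera and Raimundo (2026) gave conditions under which, after one round of lending to two groups, every sufficiently small weight on fairness is dominated by a larger one. We ask: *for how long, and up to which weight, is a fairer policy better for both sides?* Under Rawlsian fairness, with any number of groups, we give an explicit interval of weights on which the trade-off is reversed in all later rounds at once. We also identify the cost structures for which this persistence is guaranteed. For a lender whose customers are gradually replaced, we find the exact critical weight: a weight is dominated for every score distribution if and only if it lies below this value. If the best borrowers' scores drift upward, every static Pareto policy except accepting everyone is eventually dominated. Under egalitarian fairness, we obtain a first-order criterion that is necessary and sufficient outside a tie, and in which group sizes play no role.

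## 1 Introduction

A decision-maker (DM) and the decision-subjects (DS) it serves can negotiate a policy by fixing a weight $\lambda$ in the objective $(1-\lambda)\,\text{loss}+\lambda\,\text{unfairness}$. On historical data, raising $\lambda$ costs the DM something. Those data do not show what the policy will do to the people it is applied to.

Lending is our running example. A borrower just below the bank's break-even point is slightly unprofitable today, but may repay and become a good customer. Valdrighi et al. (2026) turned this observation into a theorem: after one score update, all weights below some $\lambda^\dagger>0$ are dominated by a fairer one. Their proof is local and gives no value for $\lambda^\dagger$. It covers two groups, and its comparison leaves out the cost of the first round. They name multiple rounds and stable solutions as future work.

Later rounds bring a competing effect. A lower threshold also retains good customers whose scores have fallen into the unprofitable range, and this inflow never stops. We therefore ask: *does the advantage of a fairer policy survive repeated deployment, and how large is the set of weights it rules out?* Our findings are as follows.

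1. Under Rawlsian fairness, there is an explicit interval on which every increase of the weight strictly lowers the DM loss and raises no group's burden, in each of the rounds $1,\dots,T$. A mild drift or tail condition allows $T=\infty$ (Theorem 5.3).
2. With selective costs and customer turnover, first-round costs included, the weights dominated for every population are exactly $[0,\lambda^\star_\gamma)$. Without turnover and with upward drift, dominance eventually spreads over the static front (Theorem 5.3).
3. Persistence is guaranteed when rejections leave scores unchanged, or when the DM has selective costs and DS have rejection costs. In every other case it can fail, although the one-round theorem applies (Proposition 6.1).
4. For egalitarian fairness, the one-round theorem assumes that the DM's gain on one group exceeds its loss on the other. For small weights, we decide from the primitives when this happens (Theorem 5.8).

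## 2 Related Work

### 2.1 Performance and Fairness Trade-offs

Corbett-Davies et al. (2017) and Menon and Williamson (2018) describe optimal fair classifiers by group-wise thresholds. Gupta et al. (2026) and Wilms and Heitz (2026) study the static Pareto front between DM utility and fairness. Our description of that front is a standard multiplier argument in this tradition.

### 2.2 Fairness in Dynamic Settings

The score dynamics come from Liu et al. (2018), and evaluating a policy on the population it induces comes from Perdomo et al. (2020). The closest work is Valdrighi et al. (2026). We take from them the model, the dominance question, and the plan of passing from weights to thresholds and then to losses.

Long-run gains from fair or non-myopic decisions appear in other models (Hu and Chen, 2018; Mouzannar et al., 2019; Williams and Kolter, 2019; Zhang et al., 2020). With dynamics close to ours, Jabbari and Wang (2026) design investment policies that reduce the gap in mean scores at a low long-run price of fairness. We instead order the policies of the static front, which are chosen without knowledge of the dynamics.

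Two of our tools are classical. One is the splitting of a path at its record lows (Feller, 1971, Chapter XII). The other is the index of Gittins (1979), in the fair-charge form of Weber (1992). Niño-Mora (2020) develops related integral formulas for discounted threshold policies. We prove the versions we need, and our contribution is the dominance theory built on them.

## 3 Background: Performance and Fairness Multi-Objective Optimization

**Modeling and notation.** A DS has a score $x\in\mathbb R$ and belongs to one of finitely many groups $g$. Group $g$ has proportion $\rho^g>0$ and initial score density $p^g$. The DS repays with probability $\alpha(x,g)$. A policy $\theta$ accepts when $x\ge\theta^g$, where $\theta^g\in[-\infty,\infty]$. We drop $g$ when working within one group.

### 3.1 Institutional Loss and Group Burdens

Let $C_0(x)$ and $C_1(x)$ be the DM's expected costs of rejection and acceptance. There are two cases:

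- *Selective costs:* $C_0=0$ and $C_1=c_{FP}(1-\alpha)+c_{TP}\alpha$, with $c_{TP}<0<c_{FP}$.
- *Accuracy costs:* $C_0=c_{FN}\alpha$ and $C_1=c_{FP}(1-\alpha)$, with $c_{FN},c_{FP}>0$.

In both, the immediate gain from acceptance is
$$u:=C_0-C_1=\eta(\alpha-\bar c),$$
for a constant $\eta>0$ and a break-even point $\bar c\in(0,1)$.

An accepted DS pays nothing. A rejected DS pays $\beta(x)$ in expectation, where $\beta=\zeta$ (*rejection cost*) or $\beta=\zeta\alpha$ (*false negative cost*), with $\zeta>0$.

**Assumption 3.1.** Each $\alpha(\cdot,g):\mathbb R\to(0,1)$ is continuous, strictly increasing and takes the value $\bar c$. Each $p^g$ is continuous, bounded and positive.

On a given population, $L^g(\theta^g)$ is the mean DM cost in group $g$, and the *burden* $U^g(\theta^g)$ is the mean DS cost. The DM loss is $L=\sum_g\rho^gL^g$. Unfairness is either *Rawlsian*, $F=\max_gU^g$, or, for two groups, *egalitarian*, $F=|U^1-U^0|$.

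### 3.2 Multi-Objective Optimization

The policy $\theta_{(\lambda)}$ minimizes $(1-\lambda)L+\lambda F$ on the initial population. In particular, $\alpha(\theta^g_{(0)},g)=\bar c$. We write $\omega=\lambda/(1-\lambda)$ for the odds of a weight.

## 4 Problem Formulation: One Choice, Many Rounds

Let $\mathcal D_t(\theta)$ be the population after $t$ applications of $\theta$. Write $L_t,U_t^g,F_t$ for the objectives of $\theta$ on it. Round $0$ is the static problem, and round $1$ is the setting of Valdrighi et al.

We also consider turnover. Suppose that after each round a DS stays with probability $\gamma\in(0,1)$ and is otherwise replaced by a newcomer from the same group, drawn from $p^g$. The *steady state* is then
$$\mathcal D_\gamma(\theta)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathcal D_t(\theta),$$
with objectives $L_\gamma,U^g_\gamma,F_\gamma$. The loss $L_\gamma$ is also the normalized discounted loss, so it includes the static price of fairness.

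**Definition 4.1.** Let the evaluation $e$ be a round $t\ge1$ or a steady state $\gamma$. A weight $\mu>\lambda$ *dominates* $\lambda$ at $e$ if
$$L_e(\theta_{(\mu)})\le L_e(\theta_{(\lambda)})\quad\text{and}\quad F_e(\theta_{(\mu)})\le F_e(\theta_{(\lambda)}),$$
with one inequality strict. An interval of weights is *reversed* at $e$ if this holds for all $\lambda<\mu$ in it, with the first inequality strict.

"Dominated" will always mean dominated by a larger weight. Reversal is the stronger property, since every step toward fairness inside the interval is an improvement.

## 5 The Lasting Suboptimality of Unfairness

### 5.1 Repeated Selection Dynamics

**Assumption 5.1.** In each round a fresh label is drawn with repayment probability $\alpha(x,g)$ at the current score. The score then changes by $b^+\ge0$ after a repaid loan, by $b^-\le0$ after a default, and by $r\le0$ after a rejection.

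Assumptions 3.1 and 5.1 are in force unless stated otherwise.

**Definition 5.2.** Rejection is *neutral* if $C_0(x+r)=C_0(x)$ and $\beta(x+r)=\beta(x)$ for all $x$. Equivalently, either $r=0$, or the DM has selective costs and DS have rejection costs.

For infinitely many rounds we use one of two conditions on a group:

- **(D)** $\alpha(+\infty)\,b^++(1-\alpha(+\infty))\,b^->0$.
- **(L)** $\log p$ is Lipschitz on some half-line $[x_0,\infty)$.

For the values $b^+=75$ and $b^-=-150$ of Liu et al. (2018), (D) says that the best borrowers repay with probability above $2/3$.

### 5.2 The Lasting Benefit of Fairness

Let $\bar\lambda\le1$ be the smallest weight at which the Rawlsian policy accepts everyone.

> **Theorem 5.3 (The lasting benefit of fair decision-making).** Let fairness be Rawlsian, with any number of groups. Let rejection be neutral and $b^+>0$. Raising the weight never raises any group's burden in any round. Moreover:
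>
> 1. **Every round.** Let $1\le T\le\infty$. If $T=\infty$, suppose that each group satisfies (D) or (L). There is an explicit $\lambda^\dagger>0$ such that $[0,\lambda^\dagger]$ is reversed in every round $1\le t\le T$.
> 2. **The exact range.** Let DM costs be selective, $b^-<0$ and $\gamma\in(0,1)$. There is an explicit $\lambda^\star_\gamma>0$, independent of the score densities, such that $[0,\lambda^\star_\gamma]$ is reversed in the steady state. For every $\lambda\ge\lambda^\star_\gamma$, there are densities for which $\lambda$ is not dominated in the steady state.
> 3. **The whole front.** Let DM costs be selective and let every group satisfy (D). If $0\le\lambda<\mu<\bar\lambda$, then $\mu$ dominates $\lambda$ in all sufficiently late rounds.

Appendix A.5 gives the formulas for $\lambda^\dagger$ and $\lambda^\star_\gamma$ and the proof. The argument has three steps.

*Step 1: the weight is a budget shared among the groups* (Section 5.3). This bounds how far each threshold can fall, whatever the densities are.

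*Step 2: a threshold matters only at a DS's record lows* (Section 5.4). This separates the effect of a threshold into the flow of DS who reach it and the value of retaining one of them.

*Step 3: retaining a DS near break-even pays off* (Section 5.5). A repayment brings a fixed gain, while the loss in any round is at most the distance to break-even.

### 5.3 Fairness Weight vs. Per-group Thresholds

The DM's static cost per unit of burden removed at score $z$ is
$$\sigma^g(z):=-u(z,g)/\beta(z,g).$$
For both DS costs, $\sigma^g$ is continuous, strictly decreasing, and zero at $\theta^g_{(0)}$. Put $m_0=\max_gU_0^g(\theta^g_{(0)})$.

**Proposition 5.4.**

1. Under Rawlsian fairness, $\bar\lambda$ has odds $\bar\omega=\sum_g\rho^g\sigma^g(-\infty)\in(0,\infty]$. For $\lambda<\bar\lambda$, the policy $\theta=\theta_{(\lambda)}$ is unique. It is determined, together with a level $m\in(0,m_0]$, by
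$$U_0^g(\theta^g)=\min\{U_0^g(\theta^g_{(0)}),m\},\qquad\sum_g\rho^g\sigma^g(\theta^g)=\omega.\tag{1}$$
The level $m$ is strictly decreasing in $\lambda$. Every $\lambda\ge\bar\lambda$ accepts everyone.
2. Suppose that in (1) only group $1$ has moved from $\theta_{(0)}$. Then $\theta_{(\lambda)}$ also minimizes the objective with weight $\lambda$ for any other score distributions under which it leaves group $1$ with the largest burden.
3. Under egalitarian fairness, if $U_0^1(\theta^1_{(0)})>U_0^0(\theta^0_{(0)})$, then for small $\lambda$ the unique policy satisfies $\rho^1\sigma^1(\theta^1)=\omega=-\rho^0\sigma^0(\theta^0)$.

Item 2 links our fixed policies to retraining. While group $1$ remains the worst off, re-optimizing returns the same policy. If this holds on $\mathcal D_\gamma(\theta_{(\lambda)})$, the policy is performatively stable in the sense of Perdomo et al. (2020).

### 5.4 Per-group Thresholds vs. Later Losses

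Fix a group. Let $S_0,S_1,\dots$ be the scores of a DS who is always accepted, and let $\mathbb P_z$ denote their law when $S_0=z$. Define
$$\tau_z=\inf\{k:S_k<z\},\qquad a_k(z)=\mathbb P_z(\tau_z>k),\qquad a_\infty(z)=\mathbb P_z(\tau_z=\infty).$$
A run of repayments shows that $a_k(z)\ge\alpha(z)^k$.

Let $J$ stand for $L$, with costs $(c_0,c_1)=(C_0,C_1)$, or for $U$, with $(c_0,c_1)=(\beta,0)$. The *$k$-round acceptance gap* is
$$\Delta^J_k(z):=c_0(z+kr)-\big[\text{expected round-}k\text{ cost of a DS who starts at }z\text{ under threshold }z\big].$$
Thus $\Delta^L_0=u$ and $\Delta^U_0=\beta$. The quantity $\Delta_1^L(\theta_{(0)})$ is the gap $\Delta_\Gamma$ of Valdrighi et al.

Finally, let $q_s(z):=(R_z^sp)(z)$, where
$$(R_zf)(y):=\alpha(y-b^+)f(y-b^+)\mathbf 1\{y-b^+>z\}+(1-\alpha(y-b^-))f(y-b^-)\mathbf 1\{y-b^->z\}.$$
This is the density of DS whose score reaches a record low at $z$ in round $s$. In particular, $q_0=p$.

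**Proposition 5.5.** We have $0\le q_s\le\|p\|_\infty$. For $J\in\{L,U\}$, the functions $J_t$ and $J_\gamma$ are continuously differentiable on $\mathbb R$ and continuous at $-\infty$, with
$$J_t'(z)=\sum_{s=0}^tq_s(z)\,\Delta^J_{t-s}(z),\qquad J'_\gamma(z)=(1-\gamma)\Big(\sum_{s\ge0}\gamma^sq_s(z)\Big)\Big(\sum_{k\ge0}\gamma^k\Delta^J_k(z)\Big).\tag{2}$$

The gaps do not involve $p$. The sign of $J_\gamma'$ is therefore the same for every population.

### 5.5 The Value of Retaining a Marginal DS

The next constant bounds the inflow of unprofitable customers relative to the customers already retained:
$$K_T(z):=\min\left\{\frac{\|p\|_\infty}{p(z)\,a_{T-1}(z)},\ \ \sup_{y\ge z}\frac{\max\{p(y-b^+),\,p(y-b^-)\}}{p(y)}\right\}.$$

**Proposition 5.6.** Let rejection be neutral. Then $U_t'>0$ for every $t$. If $z\le\theta_{(0)}$, $K_T(z)<\infty$ and
$$\alpha(z)\big(C_1(z)-C_1(z+b^+)\big)>(1+K_T(z))\,|u(z)|,\tag{3}$$
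then $L_t'(z)>0$ in every round $1\le t\le T$.

With selective costs, the last factor in (2) is the lifetime value of a customer who starts at the threshold:
$$V_\gamma(z):=\sum_{k\ge0}\gamma^k\Delta_k^L(z)=\mathbb E_z\sum_{k<\tau_z}\gamma^ku(S_k).$$

**Proposition 5.7.** Let DM costs be selective and $b^+>0$. Then $V_\gamma$ is continuous and has a unique zero $z_\gamma\in(-\infty,\theta_{(0)})$. It is negative below $z_\gamma$ and positive above it.

### 5.6 Egalitarian Fairness and General Costs

The next result covers small weights without requiring neutrality.

**Theorem 5.8.** Consider two groups with $U_0^1(\theta^1_{(0)})>U_0^0(\theta^0_{(0)})$. Let $e$ be an evaluation with $(U_e^g)'(\theta^g_{(0)})>0$ for both groups. This holds for every $e$ under neutrality. In round $1$ it also holds for rejection costs, and for false negative costs with $r\ge b^-$. Let $G^g=(L_e^g)'(\theta^g_{(0)})$, as given by (2).

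1. Under Rawlsian fairness, if $G^1\ne0$, some interval $[0,\lambda^\dagger]$ with $\lambda^\dagger>0$ is reversed at $e$ if and only if $G^1>0$.
2. Under egalitarian fairness, suppose each $\alpha(\cdot,g)$ is continuously differentiable near $\theta^g_{(0)}$, with positive derivative. Put $\Phi^g=G^g/\alpha'(\theta^g_{(0)},g)$. If $\Phi^1\ne\Phi^0$, some such interval is reversed at $e$ if and only if
$$\Phi^1>\Phi^0\quad\text{and}\quad U_e^1(\theta^1_{(0)})>U_e^0(\theta^0_{(0)}).$$

In round $1$ we have $G^g=p^g(\theta^g_{(0)})\Delta_\Gamma$, so item 1 contains the Rawlsian theorem of Valdrighi et al. In the same round, $\Phi^g$ is the acceptance gap times the density of the group's qualification at $\bar c$. The proportions $\rho^g$ cancel because each threshold moves in inverse proportion to the size of its group.

## 6 Limits of the Guarantee

The following two-group examples use Rawlsian fairness.

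**Proposition 6.1.** In items 1, 2 and 4, fix any $b^+>0>b^-$.

1. For accuracy costs and any $r<0$, there is an instance with $\Delta_\Gamma>0$ in which no weight is dominated in round $2$.
2. For selective and false negative costs and any $r<0$, there is an instance with $\Delta_\Gamma>0$ in which the weight $0$ is not dominated in some round.
3. There is a neutral instance with $b^+>0$ in which no interval $[0,\lambda^\dagger]$ with $\lambda^\dagger>0$ is reversed in all rounds.
4. For selective costs and any $\lambda>0$, there are densities for which $\lambda$ is not dominated in round $1$.

Items 1 and 2 cover every way in which neutrality can fail. For $r\in[b^-,0)$, they satisfy the hypotheses of the one-round theorem. Item 3 shows that $T=\infty$ needs some extra condition, such as (D) or (L). Item 4 shows that the one-round range must depend on the densities, unlike $\lambda^\star_\gamma$.

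## 7 Conclusion and Future Work

Under neutral rejection, the advantage of a moderate Rawlsian weight lasts beyond one round. With selective costs and turnover, its guaranteed range is set exactly by the lifetime value of a marginal customer. Appendix A.8 gives a sufficient range for much more general score processes.

Our proofs use the fact that rejection does not raise a score, so recovery after rejection remains open. So do the behavior of large egalitarian weights and retraining when the worst-off group changes.

## Ethical Considerations Statement

This work is theoretical and uses no data. Burdens measure the cost of rejection and omit other harms, such as debt after a default. Group-specific thresholds may be unlawful in some applications. The case for fairness does not depend on its being profitable.

## A Proofs

### A.1 Proof of Proposition 5.4

The burden $U_0^g(z)=\int_{-\infty}^z\beta p^g$ is continuous and strictly increasing from $0$. So the first equation in (1) defines thresholds $\theta(m)$ for $m\in(0,m_0]$. The sum $\sum_g\rho^g\sigma^g(\theta^g(m))$ is continuous and strictly decreasing in $m$, from $\bar\omega$ to $0$. Hence (1) has exactly one solution $\theta$ for each $\omega<\bar\omega$, and $m$ decreases strictly with $\omega$.

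Put $\omega^g=\rho^g\sigma^g(\theta^g)\ge0$. These numbers sum to $\omega$, so every policy $\phi$ satisfies
$$L(\phi)+\omega F(\phi)\ge\sum_g\big[\rho^gL^g(\phi^g)+\omega^gU^g(\phi^g)\big].\tag{4}$$
Equality holds at $\theta$, because $\omega^g>0$ only for groups with the largest burden $m$.

Rejecting a score $x$ instead of accepting it changes the integrand of the $g$-th bracket by $\beta(x,g)(\omega^g-\rho^g\sigma^g(x))$. This is negative for $x<\theta^g$ and positive for $x>\theta^g$. So $\theta$ uniquely minimizes the right side of (4), and therefore also the left side.

For $\bar\omega\le\omega<\infty$, the same argument with $\omega^g=\rho^g\sigma^g(-\infty)\,\omega/\bar\omega$ selects the policy that accepts everyone. That policy is also the only one with $F=0$, which settles $\lambda=1$.

In item 2, $\omega^1=\omega$ and the other multipliers vanish. The pointwise minimization does not involve the score distributions, and equality in (4) holds whenever group $1$ has the largest burden.

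In item 3, the two equations have a solution near $\theta_{(0)}$ for small $\omega$, and $U_0^1>U_0^0$ there. Then (4) holds with $\omega^1=\omega=-\omega^0$, with equality at this solution. We conclude as before. ∎

### A.2 Proof of Proposition 5.5

Since $r\le0$, a DS facing threshold $\theta$ is accepted before $\tau_\theta$ and rejected from then on. Define
$$H_t(n)=\begin{cases}c_0(S_n+(t-n)r),&n\le t,\\ c_1(S_t),&t<n\le\infty.\end{cases}$$
Then $J_t(\theta)=\mathbb E\,H_t(\tau_\theta)$ with $S_0\sim p$, and $\Delta^J_k(z)=c_0(z+kr)-\mathbb E_zH_k(\tau_z)$.

Call $s$ a *record* if $S_s<S_j$ for all $j<s$, so that $0$ is a record. Let $s^+\le\infty$ be the next record after $s$. Take $-\infty\le\phi<\theta$. The times $\tau_\theta$ and $\tau_\phi$ are records when finite, and the records with $S_s\in[\phi,\theta)$ are exactly those in $[\tau_\theta,\tau_\phi)$. As $H_t$ is constant after $t$, telescoping gives
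$$H_t(\tau_\theta)-H_t(\tau_\phi)=\sum_{s=0}^t\mathbf 1\{s\text{ is a record},\ S_s\in[\phi,\theta)\}\big(H_t(s)-H_t(s^+)\big).$$
By the Markov property, at a record $s$ the last factor has conditional mean $\Delta^J_{t-s}(S_s)$ given $S_0,\dots,S_s$.

An endpoint $S_s=z$ and a sequence of $s$ labels determine the path. So the density of $S_s$ on the event that $s$ is a record is a sum over label sequences. Each term is $p(S_0)$ times the probability of the labels, restricted to paths with $S_j>z$ for $j<s$. This sum is $(R_z^sp)(z)$. Therefore
$$J_t(\theta)-J_t(\phi)=\int_\phi^\theta\sum_{s=0}^tq_s(z)\Delta^J_{t-s}(z)\,dz.$$

In $q_s(z)$ and $\Delta_k^J(z)$, every comparison between a score and $z$ depends only on the labels. Both functions are thus finite sums of continuous functions of $z$.

Monotonicity of $\alpha$ gives
$$\alpha(y-b^+)+1-\alpha(y-b^-)\le1.\tag{5}$$
Hence $q_s\le\|p\|_\infty$ and $|J_t'|=O(t+1)$ uniformly in $z$. We may then sum against $(1-\gamma)\gamma^t$, which gives the second formula in (2). ∎

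### A.3 Proof of Proposition 5.6

Both $C_0$ and $\beta$ are nondecreasing. Under neutrality, it follows that $H_k(\tau_z)\le c_0(z)=c_0(z+kr)$ on $\{\tau_z\le k\}$. So
$$\Delta^J_k(z)\ge\mathbb E_z\big[c_0(z)-c_1(S_k);\ \tau_z>k\big].$$
For $J=U$ this reads $\Delta_k^U\ge\beta a_k>0$, and (2) gives $U_t'>0$.

For $J=L$, let $v(y)=C_0(z)-C_1(y)$. This function is increasing, and $v(z)=u(z)\le0$. Let $k\ge1$, and condition on $\tau_z>k-1$ and $S_{k-1}=x\ge z$. A repayment has probability at least $\alpha(z)$ and contributes at least $v(z+b^+)$. A default contributes at least $v(z)$, whether or not the DS remains accepted. Hence
$$\Delta_k^L(z)\ge a_{k-1}(z)\,\psi(z),\qquad\psi(z):=\alpha(z)\big(C_1(z)-C_1(z+b^+)\big)-|u(z)|.$$

Put $M=\sum_{s<t}q_s(z)a_{t-1-s}(z)>0$. By (2),
$$L_t'(z)\ge M\psi(z)-q_t(z)|u(z)|.$$
We claim that $q_t(z)\le K_T(z)M$. For the first entry of $K_T$, use $q_t\le\|p\|_\infty$ and $M\ge p(z)a_{T-1}(z)$. Call the second entry $K$. By (5), $R_zp\le Kp$ on $[z,\infty)$. Since $R_z$ is a positive operator on functions on $[z,\infty)$, we get $q_t(z)\le Kq_{t-1}(z)\le KM$.

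Thus $L_t'(z)\ge M\big(\psi(z)-K_T(z)|u(z)|\big)$, which is positive by (3). ∎

### A.4 Proof of Proposition 5.7

This is the fair-charge argument for the Gittins index. Let
$$Pf(x)=\alpha(x)f(x+b^+)+(1-\alpha(x))f(x+b^-).$$
Since $\alpha$ increases and $b^+\ge b^-$, the operator $P$ preserves nondecreasing functions.

For $\nu\in\mathbb R$, let $W_\nu$ be the bounded fixed point of the contraction $W\mapsto u-\nu+\gamma P(W^+)$, where $W^+=\max\{W,0\}$. Iterating from $0$ shows that $W_\nu$ is nondecreasing, and the fixed-point equation then makes it strictly increasing. The same iteration gives, for $\nu<\nu'$,
$$\nu'-\nu\le W_\nu-W_{\nu'}\le(\nu'-\nu)/(1-\gamma).$$
So $W_\nu(z)=0$ has a unique solution $\nu(z)$, which is strictly increasing in $z$.

For $\nu=\nu(z)$ we have $W_\nu^+=W_\nu\mathbf 1_{[z,\infty)}$. Unrolling the fixed-point equation gives
$$0=\mathbb E_z\sum_{k<\tau_z}\gamma^k\big(u(S_k)-\nu(z)\big).$$
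Thus $V_\gamma(z)$ has the sign of $\nu(z)$.

The function $V_\gamma$ is continuous, being a uniformly convergent series of continuous functions. At $\theta_{(0)}$ all its terms are nonnegative and the term $k=1$ is positive. As $z\to-\infty$,
$$V_\gamma(z)\le u(z)+\sum_{k\ge1}\gamma^ku^+(z+kb^+)\longrightarrow u(-\infty)<0.$$
So a zero exists below $\theta_{(0)}$, and strict monotonicity of $\nu(\cdot)$ gives the rest. ∎

### A.5 Explicit Form of Theorem 5.3 and Proof

For finite scores $z^g<\theta^g_{(0)}$, define the weight $\Lambda(z)\in(0,\bar\lambda)$ by
$$\frac{\Lambda(z)}{1-\Lambda(z)}=\min_g\rho^g\sigma^g(z^g).$$

**Theorem A.1.** Theorem 5.3 holds with the following values.

- $\lambda^\dagger=\Lambda(z)$, for any $z^g<\theta^g_{(0)}$ such that, in each group, $K_T$ is finite and (3) holds throughout $[z^g,\theta^g_{(0)}]$. Such scores exist.
- $\lambda^\star_\gamma=\Lambda(z_\gamma)$, where $z^g_\gamma$ is the zero of $V^g_\gamma$.

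We need one auxiliary lemma.

**Lemma A.2.** Assume (D) and fix $z$. There is $c>0$ such that $\mathbb P_x(\tau_x=\infty,\ S_k\to\infty)\ge c$ for all $x\ge z$. Moreover, from any initial score, $S_k\to\infty$ almost surely on $\{\tau_z=\infty\}$.

*Proof.* Choose $x^*$ at which the expected increment is positive, and $n$ with $z+nb^+\ge x^*$. The first $n$ loans are repaid with probability at least $\alpha(z)^n$.

From then on, use the same uniform variables to drive $S$ and a random walk started at $S_n$ with constant repayment probability $\alpha(x^*)$. The walk has positive drift. With a fixed positive probability, it never goes below its start and tends to infinity. On that event, $S$ stays at or above the walk, by induction. This proves the first claim.

On $\{\tau_z=\infty\}$ we then have $\mathbb P(S_j\to\infty\mid S_0,\dots,S_k)\ge c$ for all $k$. Lévy's zero–one law gives the second claim. ∎

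*Proof of Theorem A.1.* By (1), raising the weight raises no threshold, and below $\bar\lambda$ it strictly lowers at least one. With $U_t'>0$, this proves the claim on burdens. Hence $F_t$ and $F_\gamma$ are nonincreasing in the weight, and only the DM loss remains to be studied.

The terms of the sum in (1) are nonnegative, so each is at most $\omega$. Consequently,
$$\lambda\le\Lambda(z)\quad\Longrightarrow\quad\theta^g_{(\lambda)}\in[z^g,\theta^g_{(0)}]\ \text{ for all }g.\tag{6}$$

**Part 1.** The function $K_T$ is bounded on $[\theta_{(0)}-1,\theta_{(0)}]$. For finite $T$, this follows from $a_{T-1}\ge\alpha^{T-1}$. Under (D), it follows from Lemma A.2. Under (L), the second entry is bounded, since $p$ is also continuous and positive on compact sets.

The left side of (3) is continuous and positive, while $u(\theta_{(0)})=0$. So suitable $z^g$ exist. By Proposition 5.6, each $L_t^g$ with $1\le t\le T$ is strictly increasing on $[z^g,\theta^g_{(0)}]$. Reversal follows from (6).

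**Part 3.** For a finite threshold $\theta$, Lemma A.2 and bounded convergence give
$$L_t(\theta)=-\mathbb E[u(S_t);\tau_\theta>t]\longrightarrow-u(+\infty)\,\mathbb P(\tau_\theta=\infty),$$
where $u(+\infty)>0$. For finite $\phi<\theta$,
$$\mathbb P(\tau_\phi=\infty)-\mathbb P(\tau_\theta=\infty)\ge\int_\phi^\theta p\,a_\infty>0.$$
The limiting DM loss is therefore strictly smaller at $\mu$ than at $\lambda$.

**Part 2, reversal.** By (2) and Proposition 5.7, $L_\gamma^g$ is strictly increasing above $z^g_\gamma$ and strictly decreasing below it. Apply (6).

**Part 2, sharpness.** All weights in $[\bar\lambda,1]$ give the same policy, so none of them is dominated. Let $\lambda^\star_\gamma\le\lambda<\bar\lambda$. Label as group $1$ a group attaining the minimum in $\Lambda(z_\gamma)$, and put $d=-b^->0$. We construct densities for which every larger weight has strictly larger DM loss.

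Give each group $g\ne1$ a density $p^g(x)\propto e^{-|x-M^g|/\xi}$. Take $\xi$ so large that $\kappa:=e^{\max\{b^+,d\}/\xi}<1/\gamma$. By (5), $q_s\le\kappa^sp$. Also $V_\gamma\le\eta/(1-\gamma)$ everywhere, and $V_\gamma<0$ below $z_\gamma$. Hence $(L^g_\gamma)'\le Q\,\beta p^g$, where
$$Q=\max_g\frac{\eta}{(1-\gamma\kappa)\,\beta(z^g_\gamma,g)}$$
does not depend on the centers $M^g$. For $\phi^g\le\theta^g$, this gives
$$L_\gamma^g(\theta^g)-L^g_\gamma(\phi^g)\le Q\big(U_0^g(\theta^g)-U_0^g(\phi^g)\big).\tag{7}$$
By moving $M^g$ to the right, the burden at any prescribed finite threshold can be set to any small $\varepsilon>0$.

*Case $\lambda=\lambda_\gamma^\star$.* Fix any $p^1$. Put $\theta^1=z^1_\gamma$, and $\theta^g=\theta^g_{(0)}$ for $g\neq1$. Let $c=L^1_\gamma(\theta^1-1)-L^1_\gamma(\theta^1)>0$. Set the other burdens $U_0^g(\theta^g)$ to a small
$$\varepsilon<\min\{U_0^1(\theta^1-1),\ \rho^1c/Q\}.$$
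By (1), $\theta=\theta_{(\lambda)}$. A larger weight gives a policy $\phi$ with $\phi^1<\theta^1$. If $\phi^1\ge\theta^1-1$, no other threshold has moved, and the loss rises strictly. Otherwise, by (7), it rises by at least $\rho^1c-Q\varepsilon>0$.

*Case $\lambda>\lambda^\star_\gamma$.* Lower all thresholds of the previous case by a common amount until $\sum_g\rho^g\sigma^g(\theta^g)=\omega$. This is possible because $\omega<\bar\omega$, and it gives $\theta^1<z^1_\gamma$. With $\varphi$ the standard normal density and a small $\delta\le1/2$, take
$$p^1(x)=(1-\delta)(x-\theta^1)^+e^{-(x-\theta^1)}+\delta\varphi(x).$$
Set every other burden $U^g_0(\theta^g)$ equal to $U_0^1(\theta^1)\le\zeta\delta$. Again $\theta=\theta_{(\lambda)}$ by (1).

Let $\phi$ be the policy of a larger weight, and put $\ell=\min\{\theta^1-\phi^1,d/2\}>0$. By (1), all static burdens fall by the same amount. Computed in group $1$, this amount is at most
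$$\zeta\delta\min\{\theta^1-\phi^1,1\}\le\zeta\delta(1+2/d)\,\ell.$$

On $[\theta^1-d/2,\theta^1]$, the density $q_1(z)=(1-\alpha(z+d))p^1(z+d)$ has a positive lower bound independent of $\delta$, and $V^1_\gamma$ is continuous and negative. So $(L^1_\gamma)'\le-c$ there, for some $c>0$ independent of $\delta$. Further left, the derivative stays negative. By (7), the total loss rises by at least
$$\big(\rho^1c-Q\zeta\delta(1+2/d)\big)\,\ell.\tag{8}$$
For small $\delta$, this is positive for all larger weights at once. ∎

### A.6 Proof of Theorem 5.8

Under neutrality, the hypothesis on burdens follows from Proposition 5.6. In round $1$, we have $U_1'=p\Delta_1^U+q_1\beta$ and
$$\Delta_1^U(z)\ge\beta(z+r)-(1-\alpha(z))\beta(z+b^-).$$
This is positive whenever $\beta(z+r)\ge\beta(z+b^-)$, which covers the stated cases.

For item 1, (1) shows that small weights move only $\theta^1$, continuously and strictly downward. The claim follows from continuity of $(L^1_e)'$.

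For item 2, let $\bar\beta\in\{\zeta,\zeta\bar c\}$ be the value of $\beta$ at break-even, which is the same in both groups. Then $(\sigma^g)'(\theta^g_{(0)})=-\eta\,\alpha'(\theta^g_{(0)},g)/\bar\beta$. By Proposition 5.4(3), the thresholds are continuously differentiable in $\omega$ near $0$. At $\omega=0$,
$$\frac{d\theta^1}{d\omega}=-\frac{\bar\beta}{\rho^1\eta\,\alpha'(\theta^1_{(0)},1)},\qquad\frac{d\theta^0}{d\omega}=\frac{\bar\beta}{\rho^0\eta\,\alpha'(\theta^0_{(0)},0)},\qquad\frac{dL_e}{d\omega}=\frac{\bar\beta}{\eta}(\Phi^0-\Phi^1).$$
So the DM loss initially decreases exactly when $\Phi^1>\Phi^0$.

The signed gap $U_e^1-U_e^0$ is continuous and strictly decreasing for small $\omega$. Its absolute value is therefore initially nonincreasing exactly when the gap starts positive. ∎

### A.7 Proof of Proposition 6.1

In items 1–3, both groups share the function $\alpha$, and $\alpha(0)=\bar c$.

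**Item 1.** Fix $\alpha$ on $[0,\infty)$ with $\alpha<(1+\bar c)/2$. Then $C_1\ge\kappa:=c_{FP}(1-\bar c)/2$ everywhere. Since $C_0(0)=C_1(0)$,
$$\Delta_\Gamma\ge C_0(r)-C_0(0)+\bar c\,\big(C_1(0)-C_1(b^+)\big).$$
Choose $\alpha$ on $[r,0]$ with $\alpha(r)$ so close to $\bar c$ that this is positive.

For $z\le r$, set $\alpha(z)=\alpha(r)\exp(1-e^{N(r-z)})$. If $e^{N|r|}\ge2$, then $\alpha(z+r)/\alpha(z)^2\le\exp(1-e^{N|r|})/\alpha(r)$ for these $z$. So for large $N$,
$$c_{FN}\,\alpha(z+r)\le\tfrac\kappa2\alpha(z)^2\qquad(z\le r).$$
Costs are nonnegative, so $\Delta^L_k(z)\le c_{FN}\alpha(z+kr)-\kappa\alpha(z)^k$. This gives $\Delta_1^L(z)<0$ for $z\le r$, and $\Delta_2^L(z)\le-\frac\kappa2\alpha(z)^2$ for $z\le0$.

It follows that $L_2'=p\Delta_2^L+q_1\Delta_1^L+q_2u$ is negative on $(-\infty,r]$. On $[r,0]$,
$$L_2'(z)\le-\tfrac\kappa2\alpha(r)^2p(z)+c_{FN}\,p(z-b^-).$$
This is negative when $p$ is a unit-variance normal density with a sufficiently negative mean. Give the groups two such densities with different burdens. Every decrease of a threshold from a value at most $0$ then strictly raises the round-2 loss, so no weight is dominated.

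**Item 2.** Here $\Delta_\Gamma=\bar c\,u(b^+)>0$ automatically. Take a long run of repayments, followed by defaults until the score first drops below its start. Let $t$ be its length, with the run long enough that $tr<b^-$.

Choose $\delta>0$ with $tr<b^--\delta$, and put $\pi=\min\{\bar c,1-\bar c\}/2$. Fix $\alpha$ on $(-\infty,0]$ with
$$\alpha(b^--\delta)=\pi,\qquad\alpha(tr)=\pi^{t+1}/2.$$
On $(0,\infty)$ require $\alpha<\bar c+\varepsilon$, where $\varepsilon\le\pi$ is chosen below. Both labels then have probability at least $\pi$ at scores at least $-\delta$.

For $z\in[-\delta,0]$, the chosen label sequence has probability at least $\pi^t$. It ends with a rejection in round $t$ at a score at least $b^--\delta$. Hence $\Delta_t^U(z)\le-\zeta\pi^{t+1}/2$. All gaps $\Delta_k^U$ are at most $\zeta$.

For $1\le s\le t$, the starting points contributing to $q_s(z)$ exceed $z$ by at least some $h>0$ depending only on $t,b^+,b^-$. By (5), $q_s(z)\le\sup_{x\ge z+h}p(x)$. Take $p^1$ normal with unit variance and a very negative mean. Then $q_s/p^1$ is uniformly small on $[-\delta,0]$, and (2) gives $(U^1_t)'<0$ there, for every $\varepsilon\le\pi$.

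If $\theta^1<-\delta$, considering the paths made of $t$ defaults gives
$$L_t(\theta)\ge-\eta\varepsilon+\rho^1\pi^t\int_{-\delta}^0|u(x)|\,p^1(x-tb^-)\,dx.$$
For small $\varepsilon$ this is positive, whereas $L_t(\theta_{(0)})\le0$.

Finally, center $p^0$ so far to the right that, under $\theta_{(0)}$, group $1$ has the larger burden in rounds $0$ and $t$. Every positive weight then has $\theta^1<0$. In round $t$, it is strictly less fair than weight $0$ if $\theta^1\ge-\delta$, and strictly more costly otherwise.

**Item 3.** Take selective costs, $r=0$, $b^\pm=\pm1$, $\bar c=0.05$ and $\alpha<0.1$. Let
$$p^1(x)\propto e^{-x^2}+\sum_{n\ge1}2^{-n}\big(1-2|x-10^n|\big)^+.$$
Choose $p^0$ so that group $1$ is strictly the worst off, so that small weights move only $\theta^1$.

Fix $z\in(-1/4,0)$ and let $t=10^n$. Grouping (2) by starting point gives
$$(L_t^1)'(z)=\sum_{k=0}^tp^1(z+k)\,\mathbb E_{z+k}\Big[u(S_t);\ \min_{j\le t}S_j=z\Big].$$
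The term $k=t$ is at most $-c\,2^{-n}\,0.9^t$, with $c>0$ independent of $n$.

Since $3\alpha+(1-\alpha)/3\le0.6$, Markov's inequality gives $\mathbb P_{z+k}(S_t\ge z)\le3^k\,0.6^t$. Also $\sum_{k<t}3^kp^1(z+k)=O(3^{t/10})$. The remaining terms thus total $O(0.7^t)$. So for each such $z$ there is a round with $(L^1_t)'(z)<0$, which rules out a common reversed interval.

**Item 4.** We may assume $\lambda<\bar\lambda$. Choose finite $\theta^g<\theta^g_{(0)}$ with $\sum_g\rho^g\sigma^g(\theta^g)=\omega$, and use the densities of the second case in Appendix A.5. We have $\Delta_1^L(z)=\alpha(z)u(z+b^+)\le(\eta/\zeta)\beta(z)$. So in every group,
$$L_1'\le(\eta/\zeta)\,\beta p+q_1u.$$
The term $q_1u$ is nonpositive below break-even. In group $1$, it is at most some $-c<0$ on $[\theta^1-d/2,\theta^1]$, independently of $\delta$. The lower bound (8) therefore holds in round $1$ with $Q=\eta/\zeta$. ∎

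### A.8 Extension to General Score Dynamics

A density-free range also exists for random or clipped increments, and for updates that depend on the whole credit history.

**Proposition A.3.** Consider Rawlsian fairness with selective and rejection costs. In place of Assumption 5.1, let the scores $S_t$ under continued acceptance be any process adapted to a filtration $(\mathcal H_t)$, with $S_0\sim p^g$. Suppose that the repayment probability given $\mathcal H_t$ is $\alpha(S_t,g)$, and that rejections never raise a score. Let $z^g<\theta^g_{(0)}$ be such that, in each group and for all $t$,
$$\gamma\,\mathbb E[u^+(S_{t+1})\mid\mathcal H_t]>|u(S_t)|\quad\text{whenever }S_t\in[z^g,\theta^g_{(0)}].$$
Then $[0,\Lambda(z)]$ is reversed in the steady state.

*Proof.* The burden $U_t(\theta)=\zeta\,\mathbb P(\tau_\theta\le t)$ is nondecreasing in $\theta$. For $z\le\phi<\theta\le\theta_{(0)}$, let $E_t=\{\tau_\theta\le t<\tau_\phi\}\in\mathcal H_t$. If $E_t$ occurs and $u(S_{t+1})>0$, then $E_{t+1}$ occurs. Writing $u=u^+-u^-$, we get
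$$\frac{L_\gamma(\theta)-L_\gamma(\phi)}{1-\gamma}=\sum_{t\ge0}\gamma^t\,\mathbb E[u(S_t);E_t]\ \ge\ \sum_{t\ge0}\gamma^t\,\mathbb E\big[\gamma u^+(S_{t+1})-u^-(S_t);\,E_t\big].$$
Every term on the right is nonnegative by hypothesis. The first is positive because $\mathbb P(E_0)=\int_\phi^\theta p>0$. Reversal now follows from (1) and (6), which concern only the static problem. ∎
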